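\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\bdC}{\mathbb{C}}
\newcommand{\bdR}{\mathbb{R}}
\newcommand{\bda}{\mathbf{a}}
\newcommand{\bdb}{\mathbf{b}}
\newcommand{\bdy}{\mathbf{y}}
\newcommand{\bdz}{\mathbf{z}}
\newcommand{\al}{\alpha}
\newcommand{\dl}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill $\Box$ \medskip}

\begin{document}

\title{The attainable accuracy of multiple roots\\ with known multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present two lower bounds on the error of any method that computes the
roots of an inexact polynomial when the multiplicities are given.
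The first shows that the classical ``attainable accuracy'' barrier can hold
for polynomials that are well conditioned in the structure-preserving sense
of Zeng. For every sufficiently small $r>0$ and all large even $k$, we
construct two real polynomials of degree $9k+1$ with the same multiplicity
structure and with condition numbers $O_r(k^{-1/2})$. Their coefficients
agree to an absolute and relative accuracy $\eps=(C_0r)^k$, where $C_0$ is
a large absolute constant. Yet the $k$-fold root of one is at least
$\eps^{1/k}/C_0$ away from every root of the other.
The second bound concerns a fixed structure with $m$ multiplicities of sum
$n$ and greatest common divisor $d$. If the roots are bounded but may
cluster, the worst-case error has exact order $\eps^{1/N}$ with
$N=\min\{2m-1,\,n/d\}$. We also find the exact exponent for every
structure when the roots are real.
\end{abstract}

\section{Introduction}

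In this paper, we study how much accuracy a root-finder can gain from
knowing the multiplicities of the roots. Our lower bounds concern the
information contained in the inexact coefficients, so they apply to every
method and every working precision.

A classical rule, known as the ``attainable accuracy'' barrier, says that
$D$ correct digits in a $k$-fold root require about $kD$ correct digits in
the coefficients \cite{pan,ypma}. Kahan \cite{kahan} observed that this
sensitivity comes from perturbations that split the root. The polynomials
with given multiplicities form a pejorative manifold, and along that
manifold distinct roots are differentiable functions of the coefficients.

Zeng \cite{zeng} turned this observation into a very successful algorithm,
which projects the data onto the manifold by weighted least squares.
He introduced a structure-preserving condition number $\kappa$ and proved
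the asymptotic estimate
\begin{equation} \label{first}
 [\,\mbox{root error}\,] \;\le\; 2\,\kappa\cdot[\,\mbox{data error}\,]
 \;+\; \mbox{higher order terms}.
\end{equation}
From (\ref{first}) and extensive experiments, he concluded that the accuracy
of the method is limited by $\kappa$ rather than by the multiplicities
\cite[\S 3.4, \S 3.6.1]{zeng}. The estimate does not say how small the data
error must be. It is thus natural to ask whether a moderate $\kappa$,
together with bounded and reasonably separated roots, guarantees that a
moderate number of digits is enough.

In \S \ref{sec:I}, we show that it does not, for either of the weights
proposed in \cite{zeng} or for the relative errors of floating point data.
Theorem \ref{main}, our main result, gives two polynomials of degree
$n=9k+1$ on the same pejorative manifold. As $k$ grows, their roots stay
bounded, the root separation is of order $1/n$, and both condition numbers
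tend to zero. For any fixed $D\ge200$, the coefficients can be made to agree
to $k(D-160)$ digits while the roots differ by $10^{-D}$. This is the
classical rule with its factor $k$. Moreover, the only root of multiplicity
$k$ is $1$ for one polynomial and $1000$ for the other. On these problems,
knowing the multiplicities and knowing that $\kappa\le1$ saves at most a
constant factor in the number of digits required by Ostrowski's unstructured
bound (Corollary \ref{digits}).

The constants in Theorem \ref{main} are very large. For the weights of
\cite{zeng}, a simpler example in \S \ref{sec:ex} shows the effect at the
scale of double precision. It has degree $240$, condition number below $5$,
data error below $5\times10^{-18}$, and root error above $0.12$.

In \S \ref{sec:II}, we fix the multiplicity structure, allow bounded roots
to cluster, and let the data error tend to zero. We determine the exact
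exponent of the worst-case error for every structure, both for complex roots
and for real roots. The complex case follows from a theorem of Zannier
\cite{zannier} and a known comparison argument for moments. The real case
depends on how the partial sums of the multiplicities can interlace.

\section{Preliminaries}

\subsection{Notations}

We write $p\sim\bda$ if $p(x)=x^n+a_1x^{n-1}+\cdots+a_n$ and
$\bda=(a_1,\ldots,a_n)^\top$. For any polynomial $s$, the coefficient of
$x^j$ is $s_{[j]}$, and $M(s,\rho)=\max_{|x|=\rho}|s(x)|$. The imaginary
unit is $\ii$. If $p$ and $q$ have roots $x_1,\ldots,x_n$ and
$y_1,\ldots,y_n$, repeated according to multiplicity, then
\[ \dist(p,q)=\min_{\pi}\,\max_j\,|x_j-y_{\pi(j)}|, \]
where $\pi$ runs over all permutations. This is a metric on the monic
polynomials of degree $n$.

\subsection{Basic definitions and lemmas}

The following notions are from \cite[\S 3]{zeng}.

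\begin{definition}
A {\bf multiplicity structure} of degree $n$ is an array
$\ell=[\ell_1,\ldots,\ell_m]$ of positive integers with sum $n$. Define
$G_\ell:\bdC^m\to\bdC^n$ by $\prod_j(x-z_j)^{\ell_j}\sim G_\ell(\bdz)$.
Its image $\Pi_\ell$ is the {\bf pejorative manifold}.
Let $f\sim\bda=G_\ell(\bdz)$ with distinct $z_j$, let $J$ be the Jacobian
of $G_\ell$ at $\bdz$, and let
\begin{equation} \label{weight}
 W=\operatorname{diag}(\omega_1,\ldots,\omega_n),\qquad
 \omega_j=1/\max\{1,|a_j|\}.
\end{equation}
The {\bf structure-preserving condition number} of $f$ is
$\kappa(f)=1/\sigma_{\min}(WJ)$.
\end{definition}

The weights (\ref{weight}) are the ones used in the experiments of
\cite{zeng}. The other choice proposed there is $\omega_j=1$, and floating
point data correspond to $\omega_j=1/|a_j|$. Both are at least as large as
(\ref{weight}). An upper bound on $\kappa(f)$ therefore holds for all three
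choices.

We index the entries of a vector $\bdy\in\bdC^m$ by the distinct roots $z$
of $f$. By differentiation, $J\bdy$ is the coefficient vector of the
polynomial
\begin{equation} \label{tangent}
 t(x)=f(x)F(x),\qquad F(x)=\sum_z\frac{c_z}{x-z},\qquad c_z=-\ell_z\,y_z .
\end{equation}
Hence $\kappa(f)$ is the maximum of $\|\bdy\|_2$ subject to
\begin{equation} \label{unit}
 \sum_{j=0}^{n-1}\frac{|t_{[j]}|^2}{\max\{1,|f_{[j]}|\}^2}\le1 .
\end{equation}

\begin{lemma} \label{lem:cs}
Assume (\ref{unit}). Let $I\subset\{0,\ldots,n-1\}$, and let $s$ be a
polynomial with $s_{[j]}=f_{[j]}$ for $j\in I$. Then, for $|x|=\rho$,
\[ \Big|\sum_{j\in I}t_{[j]}x^j\Big|\le M(s,\rho)+\sqrt n\,\max\{1,\rho\}^n .\]
\end{lemma}

{\em Proof.} By the Cauchy-Schwarz inequality, the square of the left side
is at most $\sum_{j\in I}(|s_{[j]}|^2+1)\rho^{2j}$. By Parseval's identity,
$\sum_j|s_{[j]}|^2\rho^{2j}\le M(s,\rho)^2$. \qed

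For comparison we need a version of Ostrowski's theorem. The argument is
standard (see \cite{bek}).

\begin{lemma} \label{lem:ost}
Let $p\sim\bda$ have its roots in $|x|\le R$, where $R\ge1$. If $q\sim\bdb$
satisfies $|a_j-b_j|\le\eps\max\{1,|a_j|\}$ for all $j$, with
$\eps<12^{-n}$, then $\dist(p,q)\le12R\,\eps^{1/n}$.
\end{lemma}

{\em Proof.} Since $\max\{1,|a_j|\}\le\binom njR^j$, we have
$|p-q|\le\eps(3R)^n$ in the disc $|x|\le2R$. Follow the roots of
$p+\theta(q-p)$ continuously for $0\le\theta\le1$. While a path stays in
this disc, $|p|\le\eps(3R)^n$ on it. A connected set on which
$|p|\le\lambda^n$ has diameter at most $4\lambda$, as one sees by projecting
the set and the roots onto a line and applying Chebyshev's theorem. The path
thus moves by at most $12R\eps^{1/n}<R$ and never leaves the disc. \qed

\section{Lower bound I: well conditioned polynomials} \label{sec:I}

\subsection{Remarks on previous work}

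The sensitivity results of Kahan \cite{kahan} and Zeng \cite{zeng} are
local. Wu and Zeng \cite{wu-zeng} extend them to general factorizations,
and use the Tubular Neighborhood Theorem to prove that the numerical
factorization is unique and Lipschitz continuous for sufficiently accurate
data. We contradict none of these theorems. We show that the range of
validity of (\ref{first}) can be exponentially small in the degree even
though $\kappa$ tends to zero.

It is easy to find close polynomials with different roots inside an
ill-conditioned cluster. The difficulty here is to keep {\em both}
condition numbers small. We are not aware of an earlier example of this
kind.

\subsection{The main theorem}

Throughout this section, $K=10^{40}$. We make no attempt to optimize the
constants.

\begin{theorem} \label{main}
Let $0<r\le K^{-5}$. There are $C$ and $k_0$, depending only on $r$, such
that for every even $k\ge k_0$ there exist real polynomials $p\sim\bda$ and
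$q\sim\bdb$ of degree $n=9k+1$ with the following properties.
\begin{itemize}
\item[\em (a)] Both have the multiplicity structure
\[ \ell=[\,2k,\;2k,\;k,\;k/2,\;k/2,\;\underbrace{2,\ldots,2}_{k},\;
   \underbrace{1,\ldots,1}_{k+1}\,]. \]
The distinct roots of each lie in $|x|\le K/r$ and are at least $4r/k$
apart.
\item[\em (b)] With $\eps=(K^4r)^k$, we have $a_j\ne0$ and
$|a_j-b_j|\le\eps\min\{1,|a_j|\}$ for all $j$.
\item[\em (c)] $\kappa(p)\le C/\sqrt k$ and $\kappa(q)\le C/\sqrt k$.
\item[\em (d)] The $k$-fold root of $p$ is $1$, and that of $q$ is $1000$.
Every root of $q$ is at distance at least $r=K^{-4}\eps^{1/k}$ from $1$.
\end{itemize}
\end{theorem}

We say that $\hat\bda$ {\em gives} $\bda$ to $D$ digits if
$|\hat a_j-a_j|\le10^{-D}\min\{1,|a_j|\}$ for all $j$. This bounds both the
absolute and the relative error of every coefficient.

\begin{cor} \label{digits}
Let $r$, $k$ and $\ell$ be as in Theorem \ref{main} with $k\ge C^2$, and let
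$R=K/r$. Consider the monic polynomials with structure $\ell$, roots in
$|x|\le R$, and $\kappa\le1$. The number of digits needed to determine the
roots of every such polynomial within $r/3$ in the metric $\dist$ is at
least
\[ k\log_{10}\frac1{K^4r}\;\ge\;\frac n{110}\,\log_{10}\frac Rr . \]
On the other hand, $n\log_{10}(36R/r)$ digits suffice without any knowledge
of $\ell$ or $\kappa$.
\end{cor}

{\em Proof.} By (b), the vector $(\bda+\bdb)/2$ gives both $\bda$ and
$\bdb$ to $\log_{10}(1/\eps)$ digits. By (d), $\dist(p,q)\ge r$. Any output
for this input is thus in error by at least $r/2$ for $p$ or for $q$. The
displayed inequality follows from $k\ge n/10$ and $r\le K^{-5}$. The last
assertion follows from Lemma \ref{lem:ost}. \qed

If $q$ itself is taken as the data for $p$, the least squares problem on
$\Pi_\ell$ has a solution with residual zero and a tiny condition number.
Neither quantity warns that the $k$-fold root is wrong by $999$.

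\subsection{The construction} \label{sec:con}

The quadratics $(Y-\dl)^2$ and $Y(Y-2\dl)$ differ from $Y^2$ by the same
term of order $\dl$, and from each other only by $\dl^2$. With
$Y=(x-\zeta)^k$, they give two ways to split a $2k$-fold root $\zeta$. We
split two roots of an {\em odd} polynomial, one in each way, and then
exchange the two ways. The even coefficients are of order $\dl$. Their
relative accuracy controls all small movements of the roots, but it does not
reveal the exchange.

Set $\zeta_1=1$, $\zeta_2=1000$, $r_1=r$, $r_2=30r$, $R=K/r$, and
\[ g=\big[(x^2-\zeta_1^2)(x^2-\zeta_2^2)\big]^{2k},\quad
   h=(x^2-R^2)^{k/2},\quad e=gh,\quad
   \al_\nu=\Big(\frac{r_\nu}{x-\zeta_\nu}\Big)^{k} \]
for $\nu=1,2$. We define
\begin{equation} \label{pq}
\begin{array}{ll}
 p=(x-\eta)\,e\,\Phi_p, \qquad & \Phi_p=(1-2\al_1)(1-\al_2)^2,\\[1mm]
 q=(x-\eta)\,e\,\Phi_q, & \Phi_q=(1-\al_1)^2(1-2\al_2).
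\end{array}
\end{equation}
Here $\eta$ will be chosen from $\{\eta_0,2\eta_0,\ldots,n\eta_0\}$, where
$\eta_0=(r/K^2)^k$. The factor $h$ enlarges the coefficients so that the
cutoff at $1$ in (\ref{weight}) does no harm. The shift $\eta$ keeps the
even coefficients away from zero.

Both polynomials have the simple root $\eta$, the roots $\pm R$ of
multiplicity $k/2$, and the roots $-\zeta_1,-\zeta_2$ of multiplicity $2k$.
The remaining roots form a {\em cluster} at each $\zeta_\nu$. The factor
$(1-\al_\nu)^2$ produces $k$ equally spaced double roots on the circle
$|x-\zeta_\nu|=r_\nu$. The factor $1-2\al_\nu$ leaves a $k$-fold root at
$\zeta_\nu$ and produces $k$ equally spaced simple roots on the circle
$|x-\zeta_\nu|=2^{1/k}r_\nu$. In either case we call the $k$ roots on the
circle a {\em ring}. Assertions (a) and (d) follow, since
$2r\sin(\pi/k)\ge4r/k$.

Let $\|s\|_*=\sum_j|s_{[j]}|\,10^{4j}$. This norm is submultiplicative, and
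it bounds the coefficients of $s$ as well as its values in $|x|\le10^4$.
For $0\le i,j\le2$, the function $g\al_1^i\al_2^j$ is a polynomial, and
\[ \|g\al_1^i\al_2^j\|_*\le11000^{(8-i-j)k}(30r)^{(i+j)k}
   \le11000^{8k}\,r^{(i+j)k}. \]
Let $\Phi$ be $\Phi_p$ or $\Phi_q$. As a polynomial in $\al_1,\al_2$, it
begins with $1-2\al_1-2\al_2$, and the moduli of its coefficients sum to
$12$. Since $12\cdot11000^{8k}\le K^k$, we obtain
\begin{equation} \label{norms}
\begin{array}{ll}
 \|g\Phi\|_*\le K^k, & \|g(\Phi-1)\|_*\le(Kr)^k,\\[1mm]
 \|h\|_*\le(2R)^k,\qquad & \|g(\Phi-1+2\al_1+2\al_2)\|_*\le(Kr^2)^k .
\end{array}
\end{equation}

\begin{lemma} \label{lem:close}
Assertion {\em (b)} holds for some $\eta\in\{\eta_0,\ldots,n\eta_0\}$.
\end{lemma}

{\em Proof.} Let $E_j=|e_{[2j]}|$ for $0\le j\le9k/2$. As polynomials in
$x^2$, both $g$ and $h$ have only positive roots. Their coefficients
therefore alternate in sign, and those of $g$ are nonzero integers. There is
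no cancellation in the product, so
$E_j\ge\sum_{i:\,0\le j-i\le4k}|h_{[2i]}|>0$. Consequently,
\begin{equation} \label{local}
 |(sh)_{[l]}|\le\|s\|_*\,E_j\qquad\mbox{if }\deg(s)\le8k
 \mbox{ and }|l-2j|\le1 .
\end{equation}
Let $P=e\Phi_p$. By (\ref{norms}) and (\ref{local}), the numbers
$|P_{[2j]}-e_{[2j]}|$ and $|P_{[2j\pm1]}|$ are at most $(Kr)^kE_j$. We have
\[ p_{[2j+1]}=P_{[2j]}-\eta P_{[2j+1]},\qquad
   p_{[2j]}=P_{[2j-1]}-\eta P_{[2j]} . \]
The first has modulus at least $E_j/2$. The second is linear in $\eta$ with
a slope of modulus at least $E_j/2$. Hence $|p_{[2j]}|<\eta_0E_j/4$ for at
most one of the $n$ candidates for $\eta$. There are only $9k/2+1<n$ values
of $j$, so some candidate gives $|p_{[2j]}|\ge\eta_0E_j/4$ for all $j$.

Now $p-q=(x-\eta)sh$ with $s=g(\Phi_p-\Phi_q)$ and $\|s\|_*\le2(Kr^2)^k$.
For $l=2j$ and $l=2j+1$, (\ref{local}) yields
\[ |p_{[l]}-q_{[l]}|\le4(Kr^2)^kE_j\le16\,(K^3r)^k\,|p_{[l]}|
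   \le\eps\,|p_{[l]}| . \]
Also, $|p_{[l]}-q_{[l]}|\le2\|s\|_*\|h\|_*\le4(2K^2r)^k\le\eps$. \qed

\subsection{Two curves of maximum modulus}

Lemma \ref{lem:cs} bounds $t$ in terms of a maximum over a whole circle.
To avoid an exponential loss, we apply it only at points where the maximum
is attained. The next lemma shows that such points surround the clusters.

Let $\beta=10^{-3}$, and let $\Omega$ be the set of points at distance at
least $\beta$ from each of the seven {\em centers}
$0,\pm\zeta_1,\pm\zeta_2,\pm R$. Every root of $p$ or $q$ is within
$\beta/2$ of a center.

\begin{lemma} \label{lem:loop}
For $\nu=1,2$, there is a closed rectifiable curve $\Gamma_\nu\subset\Omega$,
independent of $k$, such that
\begin{itemize}
\item[\em (a)] $\{\,|x|:x\in\Gamma_\nu\}=[\zeta_\nu/10,\,10\zeta_\nu]$;
\item[\em (b)] $|e(x)\al_\nu(x)|=M(e\al_\nu,|x|)$ for all $x\in\Gamma_\nu$;
\item[\em (c)] $\Gamma_\nu$ has winding number $1$ about $\zeta_\nu$ and
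$0$ about the other six centers.
\end{itemize}
\end{lemma}

{\em Proof.} We have $e\al_\nu=r_\nu^kU^{k/2}$, where
\[ U=(x^2-R^2)\big[(x^2-\zeta_1^2)(x^2-\zeta_2^2)\big]^4/(x-\zeta_\nu)^2 \]
has degree $16$. Its roots $\xi$ are the six nonzero centers, with
multiplicities $m_\xi$. For $\tau=\cos\theta$,
\[ \log|U(\rho\exp(\ii\theta))|^2=\phi(\tau)
   =\sum_\xi m_\xi\log(\rho^2+\xi^2-2\rho\xi\tau) \]
is strictly concave in $\tau$. Thus $|U|$ has a unique maximum point
$x(\rho)=\rho\exp(\ii\theta(\rho))$ with $0\le\theta(\rho)\le\pi$. By
uniqueness, $x(\rho)$ is continuous. Its real and imaginary parts are
semi-algebraic, hence piecewise monotone, so the arc over
$\zeta_\nu/10\le\rho\le10\zeta_\nu$ is rectifiable.

We claim that $\theta(\rho)=0$ at both ends of this interval. Let
$\chi(s)=s/(1-s)^2$, so that $\chi(1/s)=\chi(s)$ and
$\phi'(1)=-2\sum_\xi m_\xi\chi(\xi/\rho)$. At either end, the roots
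$\pm\zeta_\nu$ contribute $2\chi(0.1)+4\chi(-0.1)<-0.08$ to the sum. The
other roots form two symmetric pairs, of multiplicities $4$ and $1$, for
which $|\xi|/\rho$ or its reciprocal is at most $0.01$. Since
$\chi(s)+\chi(-s)=4s^2/(1-s^2)^2$, they contribute less than $0.003$. Hence
$\phi'(1)>0$, which proves the claim.

The arc and its complex conjugate thus form a closed curve $\Gamma_\nu$
satisfying (a) and (b). Since $U(\pm\zeta_\nu)=0$, we have
$0<\theta(\zeta_\nu)<\pi$. Deform $\theta$ linearly into a continuous
function that vanishes at the two ends and lies in $(0,\pi)$ between them.
This homotopy avoids all the centers. It ends in a simple closed curve that
meets the real axis only at $\zeta_\nu/10$ and $10\zeta_\nu$. This gives (c)
for a suitable orientation.

Finally, let $x\in\Gamma_\nu$ and $\rho=|x|\ge1/10$. By Bernstein's
inequalities, $|U'|\le(16/\rho)(65/64)^{15}|U(x)|$ in the disc of radius
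$65\rho/64$ about $0$. So $|U(y)-U(x)|\le|U(x)|/2$ for $|y-x|\le\rho/64$,
and no root of $U$ is within $1/640$ of $x$. Therefore $x\in\Omega$. \qed

On each of the two annuli, one of the functions $\al_\nu$ dominates:
\begin{equation} \label{dom}
 |\al_{3-\nu}(x)|\le|\al_\nu(x)|\qquad\mbox{for }
 \zeta_\nu/10\le|x|\le10\zeta_\nu .
\end{equation}
Indeed, $30|x-1|\le330<|x-1000|$ for $|x|\le10$, and
$|x-1000|\le|x|+1000\le30|x-1|$ for $|x|\ge100$.

\subsection{Bounding the condition number}

It remains to prove assertion (c) of Theorem \ref{main}. In this subsection
$k$ is sufficiently large, and $C$ denotes various constants that depend
only on $r$.

\medskip
{\em Proof of Theorem \ref{main}(c).} Let $f=(x-\eta)e\Phi$ be $p$ or $q$.
Let $\bdy$, $t$ and $F$ satisfy (\ref{tangent}) and (\ref{unit}). We must
show that $\|\bdy\|_2\le C/\sqrt k$. Put $S=\sup_\Omega|F|$, which is
finite, and $\Psi=(1-\eta/x)\Phi$, so that $t=xe\Psi F$.

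\medskip
{\bf Step 1.} {\em $F$ is almost even on $\Gamma_\nu$.}
For $\zeta_\nu/10\le\rho\le10\zeta_\nu$, let $M_\nu(\rho)=M(xe\al_\nu,\rho)$.
By the maximum principle,
\begin{equation} \label{floor}
 M_\nu(\rho)\ge\rho\,|e(0)\al_\nu(0)|\ge\rho K^k\ge\sqrt n\,10^{4n}.
\end{equation}
We write
\[ f-xe=-2xe(\al_1+\al_2)+xe(\Phi-1+2\al_1+2\al_2)-\eta e\Phi . \]
By (\ref{dom}) and (\ref{norms}), the three terms are bounded on $|x|=\rho$
by $4M_\nu(\rho)$, $\rho(2K^2r)^k$ and $n2^k$ respectively. Hence
\begin{equation} \label{dev}
 M(f-xe,\rho)\le6M_\nu(\rho).
\end{equation}
Since $xe$ is odd, $f-xe$ and $f$ have the same even coefficients. Apply
Lemma \ref{lem:cs} with $s=f-xe$ and with $I$ the set of even exponents.
By (\ref{floor}) and (\ref{dev}), $|t(x)+t(-x)|\le14M_\nu(\rho)$. For
$x\in\Gamma_\nu$, we divide by $|xe(x)|$ and use Lemma \ref{lem:loop}(b) to
get
\[ |\Psi(x)F(x)-\Psi(-x)F(-x)|\le14\,|\al_\nu(x)| . \]

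Because $e$ is even, Lemma \ref{lem:loop}(b) also gives
$|\al_\nu(-x)|\le|\al_\nu(x)|$. Moreover,
$|\eta/x|\le10n\eta_0\le(r/11000)^k\le|\al_\nu(x)|$. With (\ref{dom}), this
shows that $\al_1(\pm x)$, $\al_2(\pm x)$ and $\eta/x$ all have modulus at
most $|\al_\nu(x)|\le1$. Therefore $|\Psi(\pm x)-1|\le23|\al_\nu(x)|$. As
$\pm x\in\Omega$, we conclude that
\begin{equation} \label{even}
 |F(x)-F(-x)|\le(14+46S)\,|\al_\nu(x)|,\qquad x\in\Gamma_\nu .
\end{equation}

{\bf Step 2.} {\em The rings.}
For $j\ge1$, let $\mu_{\nu,j}=\sum_zc_z(z-\zeta_\nu)^j$, summed over the ring
at $\zeta_\nu$. The poles of $F(x)$ enclosed by $\Gamma_\nu$ belong to the
cluster at $\zeta_\nu$. The only possible enclosed pole of $F(-x)$ is a
simple pole at $\zeta_\nu$. Thus
\[ \mu_{\nu,j}=\frac1{2\pi\ii}\oint_{\Gamma_\nu}(x-\zeta_\nu)^j\,
   \big[F(x)-F(-x)\big]\,dx . \]
The length of $\Gamma_\nu$ does not depend on $k$, and
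$|x-\zeta_\nu|\ge\beta$ on it. By (\ref{even}),
\begin{equation} \label{mom}
 |\mu_{\nu,j}|\le C(1+S)\,r_\nu^k\,\beta^{\,j-k},\qquad1\le j\le k .
\end{equation}
Let $\varrho_\nu\in[r_\nu,2r_\nu]$ be the radius of the ring. The numbers
$\mu_{\nu,j}\varrho_\nu^{-j}$, $1\le j\le k$, are the discrete Fourier
transform of the $c_z$ on the ring. By Parseval's identity,
\begin{equation} \label{ring}
 k\sum_{z\in\mathrm{ring}}|c_z|^2\le C(1+S)^2\sum_{j=1}^k
 (r_\nu/\beta)^{2(k-j)}\le C(1+S)^2 .
\end{equation}

{\bf Step 3.} {\em $S$ is bounded.}
Expand the terms of $F$ from each cluster about $\zeta_\nu$. When
$|x-\zeta_1|\ge\beta$ and $|x-\zeta_2|\ge\beta$, we get
\begin{equation} \label{split}
 F(x)=\sum_\xi\frac{\gamma_\xi}{x-\xi}+F_1(x),\qquad
 F_1(x)=\sum_{\nu=1}^2\sum_{j\ge1}\frac{\mu_{\nu,j}}{(x-\zeta_\nu)^{j+1}} .
\end{equation}
Here $\xi$ runs over $\eta,\pm\zeta_1,\pm\zeta_2,\pm R$. The number
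$\gamma_{\zeta_\nu}$ is the sum of the $c_z$ over the cluster, and
$\gamma_\xi=c_\xi$ for the other five points. From (\ref{mom}) and
$\mu_{\nu,j+k}=\varrho_\nu^k\mu_{\nu,j}$,
\[ |F_1(x)|\le Ck\,(30r/\beta)^k(1+S)\le C2^{-k}(1+S). \]

Let $\rho\in\{1,2,\ldots,7\}$. On the circle $|x|=\rho$, every factor
$x^2-\xi^2$ of $e$ has its largest modulus at $\ii\rho$. So
$M(xe,\rho)=\rho|e(\ii\rho)|$. Also $M_1(\rho)\le M(xe,\rho)$, because
$M_1(\rho)$ is attained on $\Gamma_1$, where $|\al_1|\le1$. Lemma
\ref{lem:cs} with $s=f$, together with (\ref{floor}) and (\ref{dev}), now
gives $|t(\ii\rho)|\le8\rho|e(\ii\rho)|$. Since $|\Psi(\ii\rho)|\ge1/2$, we
have $|F(\ii\rho)|\le16$.

As $k\to\infty$ we have $\eta\to0$, and the $7\times7$ matrix
$[\,1/(\ii\rho-\xi)\,]$ tends to a nonsingular Cauchy matrix that depends
only on $r$. Evaluating (\ref{split}) at the seven points $\ii\rho$ thus
gives $|\gamma_\xi|\le C+C2^{-k}(1+S)$. Using (\ref{split}) again on
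$\Omega$, we get $S\le C+C2^{-k}(1+S)$. For large $k$, it follows that
$S\le C$ and $|\gamma_\xi|\le C$.

\medskip
{\bf Step 4.} {\em Conclusion.}
By (\ref{ring}), the rings contribute at most $C/k$ to $\|\bdy\|_2^2$.
By (\ref{ring}) and the Cauchy-Schwarz inequality, the sum of the $c_z$ over
a ring is at most $C$ in modulus. Hence $|c_z|\le C$ at the $k$-fold root,
as well as at $-\zeta_1,-\zeta_2$ and $\pm R$. These five roots have
multiplicities at least $k/2$, so $|y_z|\le C/k$ for them.

Only the root $\eta$ remains. By (\ref{unit}), $|F(0)|\le1+1/|f(0)|$, and
$|f(0)|\ge\eta R^k/2$. By (\ref{split}), $|F(0)+c_\eta/\eta|\le C$.
Therefore $|y_\eta|\le C\eta+2R^{-k}\le C/k$. Altogether,
$\|\bdy\|_2^2\le C/k$. \qed

\subsection{An example at the scale of double precision} \label{sec:ex}

Both weights of \cite{zeng} measure the error in a coefficient of modulus
less than one in the absolute sense. If we ask for closeness only in these
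norms, double roots are enough and the constants are small.

\begin{theorem} \label{small}
For $k\ge10$, let $\gamma=8^{-k}$, $\dl=4^{-k}$, $L=32^k$, and
\[
\begin{array}{l}
 p(x)=(x^k-L)(x^k-\gamma)^2(x^k-\gamma-3\dl)\sim\bda,\\[1mm]
 q(x)=(x^k-L)(x^k-\gamma-2\dl)^2(x^k-\gamma+\dl)\sim\bdb .
\end{array}
\]
Then $\|\bda-\bdb\|_2<5\cdot2^{-k}$, and both $\kappa(p)$ and $\kappa(q)$
are at most $37/\sqrt k$. Every double root of $p$ is more than $0.12$ away
from every root of $q$.
\end{theorem}

{\em Proof.} We have $q-p=4\dl^3(x^k-L)$, which gives the first assertion.
The double roots of $p$ have modulus $1/8$, and all roots of $q$ have
modulus at least $(\dl-\gamma)^{1/k}>0.249$. This gives the last assertion.

Write either polynomial as $f=\varphi(x^k)$. Let $u$ run over the three
distinct roots of the quartic $\varphi$, let $w$ be its double root, and let
$v(Y)=\varphi(Y)/(Y-w)$. Assume (\ref{tangent}) and (\ref{unit}). From
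$1/(x-z)=\sum_{j=0}^{k-1}x^jz^{k-1-j}/(x^k-z^k)$ we get
$t=\sum_{j=0}^{k-1}x^jT_j(x^k)$, where
\[ T_j(Y)=\sum_u\lambda_{u,j}\frac{\varphi(Y)}{Y-u},\qquad
   \lambda_{u,j}=\sum_{z^k=u}c_z\,z^{k-1-j}. \]
Put $\Lambda_{u,j}=|\lambda_{u,j}|\,|u|^{-(k-1-j)/k}$. By Parseval's
identity, $k\sum_z|c_z|^2=\sum_{u,j}\Lambda_{u,j}^2$.

Fix $j$ and write $T_j=A_3Y^3+A_2Y^2+A_1Y+A_0$. Dividing $T_j$ by $Y-w$ and
setting $Y=u$, we obtain
\begin{equation} \label{lag}
 \lambda_{u,j}\,v'(u)=A_3(u^2+uw+w^2)+A_2(u+w)+A_1 .
\end{equation}
Let $\tau_j^2$ be the part of the sum (\ref{unit}) over exponents congruent
to $j$ modulo $k$. The sizes of the coefficients of $\varphi$, and
$L\gamma\dl=1$, give
\[ |A_3|\le1.01L\,\tau_j,\qquad|A_2|\le3.1L\dl\,\tau_j,\qquad
   |A_1|\le6.1L\gamma\dl\,\tau_j . \]
For $j\ge1$ the weights equal $1$, and all three are even at most $\tau_j$.

For the two small roots $u$ we have $\gamma\le|u|\le3.1\dl$,
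$w\le2.1\min\{|u|,\dl\}$ and $|v'(u)|\ge2.9L\dl$. The right side of
(\ref{lag}) is then at most $26L\dl|u|\tau_j$ in modulus, so
$\Lambda_{u,j}\le9|u|^{1/k}\tau_j\le3\tau_j$. For $u=L$, (\ref{lag}) gives
$|\lambda_{L,0}|\le1.1L\tau_0$, and $|\lambda_{L,j}|\le1.1\tau_j$ for
$j\ge1$. So $\Lambda_{L,j}\le36\tau_j$. Since $\sum_j\tau_j^2\le1$, we have
$k\|\bdy\|_2^2\le36^2+3^2+3^2<37^2$. \qed

For $k=60$, the degree is $240$ and both condition numbers are below $5$.
If $q$ is the data for $p$, the data error is below $5\times10^{-18}$ in
either norm. The first order term in (\ref{first}) is then below
$5\times10^{-17}$, while each of the sixty double roots is in error by more
than $0.12$. These figures come from Theorem \ref{small}, not from an
experiment.

{\bf Remark:} The constant terms in this example are tiny but not relatively
close, so floating point data would distinguish $p$ from $q$. Theorem
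\ref{main} is needed to cover such data. Both constructions rely on a
special pattern of small coefficients and say nothing about typical
polynomials. We also do not claim that they are well conditioned for the
normwise relative weights $\omega_j=1/\|\bda\|_2$.

\section{Lower bound II: a fixed multiplicity structure} \label{sec:II}

We now fix $\ell=[\ell_1,\ldots,\ell_m]$ and make no assumption on $\kappa$.
In this section, $c$ and $C$ are positive constants that depend only on
$\ell$.

\begin{definition}
Let $E_\ell^{\bdC}(\eps)$ be the supremum of $\dist(p,q)$ over all
$p\sim\bda$ and $q\sim\bdb$ on $\Pi_\ell$ with roots in $|x|\le2$ and
$\|\bda-\bdb\|_2<\eps$. Define $E_\ell^{\bdR}(\eps)$ in the same way for
roots in $[-2,2]$.
\end{definition}

By density, the suprema do not change if $p$ and $q$ must have exactly $m$
distinct roots. As in Corollary \ref{digits}, no method can guarantee an
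error below $E_\ell(\eps)/2$ from data with error less than $\eps$. A method
that returns any admissible polynomial consistent with the data has error at
most $E_\ell(2\eps)$.

\subsection{Remarks on previous work}

The power sums of the roots are the moments of a measure with $m$ atoms.
When the masses are {\em unknown}, the optimal exponent for recovering such
a measure from its moments is $1/(2m-1)$; see Heinrich and Kahn \cite{hk},
Wu and Yang \cite{wu-yang}, and Fan and Li \cite{fan-li}. The upper bounds
below adapt the interpolation and sign change arguments of this literature.
Its lower bounds choose the masses freely, for instance as the divided
difference weights of given nodes (see also \cite{gn}). For {\em known}
masses, Manole and Ho \cite{manole-ho} show that the rates for two-component
Gaussian mixtures depend on whether the two masses are equal.

Our masses are prescribed and their number is arbitrary. In the complex
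case, the extremal pairs are supplied by the following theorem of Zannier
\cite{zannier}, in the form stated and reproved by Pakovich and Zvonkin
\cite{pz}.

\begin{theorem}[Zannier] \label{zan}
Let two partitions of $n$ have $m_1$ and $m_2$ parts, and let $d$ be the
greatest common divisor of all the parts. There are coprime monic complex
polynomials $P$ and $Q$ of degree $n$, with these partitions as their root
multiplicities, such that $\deg(P-Q)=n-\min\{m_1+m_2-1,\,n/d\}$.
\end{theorem}

\subsection{Complex roots}

\begin{lemma} \label{lem:scale}
If $P\ne Q$ lie on $\Pi_\ell$ and $\deg(P-Q)\le n-N$, then
$E_\ell^{\bdC}(\eps)\ge c'\eps^{1/N}$ for $0<\eps\le1$, where $c'>0$ depends
on $P$ and $Q$. If their roots are real, the same holds for
$E_\ell^{\bdR}$.
\end{lemma}

{\em Proof.} Let $p=\dl^nP((x-1)/\dl)$ and $q=\dl^nQ((x-1)/\dl)$ for small
$\dl>0$. Their coefficients differ by $O(\dl^N)$, while
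$\dist(p,q)=\dl\,\dist(P,Q)$. \qed

These $p$ and $q$ tend to $(x-1)^n$, so the lower bound holds for relative
coefficient errors too.

\begin{theorem} \label{complex}
Let $d=\gcd(\ell_1,\ldots,\ell_m)$ and $N=\min\{2m-1,\,n/d\}$. Then
\[ c\,\eps^{1/N}\le E_\ell^{\bdC}(\eps)\le C\,\eps^{1/N},\qquad0<\eps\le1 .\]
\end{theorem}

{\em Proof.} The lower bound follows from Lemma \ref{lem:scale} and Theorem
\ref{zan}, with both partitions equal to $\ell$.

Let $p$ and $q$ be as in the definition of $E_\ell^{\bdC}(\eps)$, with
$D=\dist(p,q)>0$. By Newton's identities, their power sums of orders up to
$2n$ differ by at most $C\eps$. The same is then true for the monic
polynomials $p^{1/d}$ and $q^{1/d}$, whose coefficients therefore differ by
at most $C\eps$. Lemma \ref{lem:ost}, together with $D\le4$, gives
$D\le C\eps^{d/n}$.

Next, let $X$ be the set of roots of $pq$, so that $|X|\le2m$. Take the union
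of the closed discs of radius $D/(4m)$ about the points of $X$. Two points of
$X$ in the same component are less than $D$ apart. Hence some component $V$
contains different numbers of roots of $p$ and of $q$, counted with
multiplicity. With $v(x)=\prod_{\xi\in X}(x-\xi)$, the polynomial
\[ H(x)=\frac1{2\pi\ii}\oint_{\partial V}\frac{v(y)-v(x)}{(y-x)\,v(y)}\,dy \]
has degree less than $2m$. It equals $1$ on $X\cap V$ and $0$ on the rest of
$X$. The boundary $\partial V$ has length at most $\pi D$, and
$|v|\ge cD^{2m}$ on it. So the coefficients of $H$ are at most $CD^{1-2m}$.
Summing $H$ over the roots of $p$ and of $q$ and subtracting, we get
$1\le CD^{1-2m}\eps$. \qed

\subsection{Real roots}

\begin{definition}
The {\bf interlacing length} $N_{\bdR}(\ell)$ is the largest $N$ for which
there are two orderings of the entries of $\ell$ and integers
$0<t_1<\cdots<t_N=n$ such that $t_1,t_3,\ldots$ are partial sums of the
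first ordering and $t_2,t_4,\ldots$ are partial sums of the second.
\end{definition}

For integer data, the next lemma corresponds to the weighted trees of
\cite{pz} that are paths. We give a direct proof, which produces real nodes.

\begin{lemma} \label{lem:chain}
Let $e_1,\ldots,e_N>0$ and $e_0=e_{N+1}=0$. There are real
$x_0<\cdots<x_N$ with
\[ \sum_{i=0}^N(-1)^i(e_i+e_{i+1})\,x_i^{\,j}=0,\qquad j=0,\ldots,N-1 . \]
\end{lemma}

{\em Proof.} Consider nodes $0=x_0<\cdots<x_N=1$ with gaps
$\lambda_i=x_i-x_{i-1}$. Put $v(x)=\prod_i(x-x_i)$ and
\[ \theta_i=(-1)^{N-i+1}\sum_{j<i}\frac1{v'(x_j)},\qquad0\le i\le N+1 . \]
Then $\theta_0=\theta_{N+1}=0$ and $\theta_i+\theta_{i+1}=1/|v'(x_i)|$.
Also $\sum_ix_i^{\,j}/v'(x_i)=0$ for $j<N$, and the signs of $v'(x_i)$
alternate. It is thus enough to find gaps for which the ratios
$g_i=\theta_i/e_i$, $1\le i\le N$, are all equal. Their common value is then
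positive.

Let $0<\tau<1/N$, and let $\Delta$ be the simplex $\lambda_i\ge\tau$,
$\sum_i\lambda_i=1$. Map $\lambda\in\Delta$ to the point of $\Delta$ nearest
to $\lambda+g(\lambda)$. By Brouwer's theorem, this map has a fixed point
$\lambda$. There $g(\lambda)^\top(\lambda'-\lambda)\le0$ for all
$\lambda'\in\Delta$. Hence $g_i=\max_jg_j$ whenever $\lambda_i>\tau$.

Choose $i$ with $\lambda_i\ge1/N$. Up to sign, $\theta_i$ is the integral of
$1/(2\pi\ii\,v)$ over the circle with diameter
$[-\frac1{2N},\,x_{i-1}+\frac1{2N}]$. This circle is at least $1/(2N)$ away
from all nodes, so $|\theta_i|\le(2N)^{N+1}$. Since $g_i$ is the largest
ratio, all $\theta_j$ are bounded above by some $B>0$ independent of $\tau$.
For $1\le j\le N$, this gives $\lambda_j\ge|v'(x_j)|\ge1/(2B)$. If
$\tau<1/(2B)$, then all gaps exceed $\tau$ and all ratios are equal. \qed

\begin{theorem} \label{real}
Let $N=N_{\bdR}(\ell)$. Then
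\[ c\,\eps^{1/N}\le E_\ell^{\bdR}(\eps)\le C\,\eps^{1/N},\qquad0<\eps\le1 .\]
\end{theorem}

{\em Proof.} Apply Lemma \ref{lem:chain} to $e_i=t_i-t_{i-1}$, where
$t_0=0$, and put
\[ P=\prod_{i\ \mathrm{even}}(x-x_i)^{e_i+e_{i+1}},\qquad
   Q=\prod_{i\ \mathrm{odd}}(x-x_i)^{e_i+e_{i+1}} . \]
Both have degree $n$. The multiplicities $t_1,\,t_3-t_1,\ldots$ of $P$ are
sums of consecutive blocks of the first ordering. Those of $Q$ are such sums
for the second ordering. So $P$ and $Q$ lie on $\Pi_\ell$. Their power sums
agree up to order $N-1$, and hence $\deg(P-Q)\le n-N$. Lemma
\ref{lem:scale} gives the lower bound.

For the upper bound, let $A(y)$ and $B(y)$ count the roots of $p$ and of $q$
in $(-\infty,y]$ with multiplicity. Their nonzero values are partial sums of
two orderings of $\ell$. Suppose that $A-B$ is nonzero with alternating signs
at $y_1<\cdots<y_s$, say with $A(y_1)>B(y_1)$. By monotonicity,
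\[ 0<A(y_1)<B(y_2)<A(y_3)<\cdots . \]
Replacing the last term by $n$, we see that $s\le N$. Thus $A-B$ changes sign
at most $N-1$ times. There is then a monic polynomial $H$ of degree at most
$N-1$, with roots in $[-2,2]$, such that $(A-B)H$ has constant sign.
Integration by parts expresses $\int(A-B)H$ through the differences of the
power sums of orders up to $N$. Hence $\int|A-B|\,|H|\le C\eps$.

Let $D=\dist(p,q)\le4$. For some $j$, the $j$-th smallest roots of $p$ and
$q$ are at least $D$ apart, and $|A-B|\ge1$ between them. Over an interval of
length $D$, the integral of $|H|$ is at least $cD^{\deg(H)+1}$. Therefore
$D^N\le C\eps$. \qed

\begin{cor} \label{generic}
If the smallest multiplicity occurs only once in $\ell$, then both
$E_\ell^{\bdR}(\eps)$ and $E_\ell^{\bdC}(\eps)$ have exact order
$\eps^{1/(2m-1)}$.
\end{cor}

{\em Proof.} Let $\ell_1$ be the smallest. The proper partial sums of
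$[\ell_1,\ldots,\ell_m]$ and $[\ell_2,\ldots,\ell_m,\ell_1]$ interlace
strictly, so $N_{\bdR}(\ell)=2m-1$. The assertion follows from Theorem
\ref{real}, $E_\ell^{\bdR}\le E_\ell^{\bdC}$ and Theorem \ref{complex}. \qed

\subsection{Examples}

The structures $[4,3,2,1]$, $[20,15,10,5]$ and $[40,30,20,10]$ are used as
tests in \cite{zeng}. By Corollary \ref{generic}, the worst-case error has
order $\eps^{1/7}$ for all three, even with real roots. For the last of
them this is a large gain over the unstructured order $\eps^{1/100}$, and no
method can gain more.

For the structure $[k,1,\ldots,1]$ with $k<n$, Theorem \ref{complex} gives
$N=\min\{2(n-k)+1,\,n\}$. Knowing that there is one $k$-fold root thus
improves the worst-case exponent for complex roots exactly when $k>(n+1)/2$.

Finally, the real and complex exponents can differ. For $\ell=[1,1,k]$ with
$k\ge3$, the complex order is $\eps^{1/5}$. The possible sets of proper
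partial sums are $\{1,2\}$, $\{1,k+1\}$ and $\{k,k+1\}$. No two of them
interlace strictly, but $1<2<k+1<k+2$ is an admissible chain. Hence the real
order is $\eps^{1/4}$.

\end{document}
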